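# OPTIMAL MEAN SQUARE SMOOTHNESS CONDITIONS FOR EDGEWORTH EXPANSIONS OF FINITE POPULATION STATISTICS

Claude

*Autonomous unpublished manuscript*

Consider a symmetric statistic of $n$ units drawn without replacement from a population of size $N$, and let $n_*=\min\{n,N-n\}$. Fix the linear and quadratic parts of its Hoeffding decomposition, subject to fourth moment bounds and a Cramér type condition. Prescribe bounds on the mean square change of the remaining part when $d$ sampled units are replaced. We find the largest possible error of the one-term Edgeworth expansion, up to constant factors and an additive term $O(n_*^{-1})$, and construct statistics which attain it. In particular, under these assumptions and for $0<a\le1$, the condition $\sum_{j\ge3}j^r\,\mathbf{Var}\,U_j=O(n_*^{-2a})$ on the Hoeffding components guarantees the error $O(n_*^{-a})$ if and only if $r>1/2$ and $r\ge a$. Assuming only a third moment bound for the linear part, we also prove a Berry–Esseen bound with weights $j^r$ for every $r>1/2$. It fails for $r=1/2$.

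*Key words and phrases.* Hoeffding decomposition, sampling without replacement, Edgeworth expansion, Berry–Esseen bound, lower bound, modulus of continuity.

**1. Introduction.** The one-term Edgeworth expansion of a symmetric statistic $T=\mathbf ET+U_1+U_2+\cdots$ is computed from the first two components of Hoeffding's decomposition. Its validity therefore depends on an assumption that makes $R=U_3+U_4+\cdots$ negligible. For samples drawn without replacement, Bloznelis and Götze (2001), cited below as BG, express this assumption through normalized second moments $\delta_k$ of the differences of $T$ of order $k$. Under conditions on $U_1$ and $U_2$, their Theorem 2 gives the error $o(n_*^{-1/2})$ if $\delta_3=o(n_*^{-1/2})$. It gives $O(n_*^{-1})$ if $\delta_4=O(n_*^{-1})$ and the normalized cubic kernel has a bounded second moment; see also Bloznelis and Götze (2000, 2002). We determine how far mean square conditions of this kind can be relaxed.

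Several sufficient conditions are known for independent observations. The Berry–Esseen bound of van Zwet (1984) requires $\sum_{j\ge2}j^2\mathbf{Var}\,U_j=O(n^{-1})$. The inequalities of Friedrich (1989) and Chen and Shao (2007) allow the weight $j$ in place of $j^2$. They also apply under moments of order below two, which we do not consider. Bentkus, Götze and van Zwet (1997) obtain the error $O(n^{-1})$ from third differences. For statistics of fixed degree, Jing, Liu, Wang and Zhou (2026) prove an optimal bound for an adjusted normal approximation, with a constant depending on the degree.

The closest negative result that we know is Example 4.1 of Chen and Shao (2007). It perturbs a Gaussian sum by a singular function of that sum, and shows that the difference term in their inequality cannot be omitted. Our construction develops this idea. We superpose perturbations on many scales and obtain a lower bound for every admissible pair $U_1,U_2$ and every prescribed modulus of continuity of $R$. A matching upper bound shows that no other remainder does worse.

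Two thresholds appear. The first is the weight $j^{1/2}$, the analogue of the half derivative in the trace theorem for Sobolev and Besov spaces [see Triebel (1983)]. The second arises because one cannot replace less than one unit of a sample. It raises the critical weight from $j^{1/2}$ to $j$ as the required accuracy passes from $n_*^{-1/2}$ to $n_*^{-1}$.

The main result is formulated in Section 2, and the extremal statistics are constructed in Section 3. Section 4 contains applications to variance components, to the Berry–Esseen bound and to the moments $\delta_k$. The concentration inequalities behind the upper bounds are proved in the Appendix.

**2. The remainder and the error of the expansion.** Let $(X_1,\dots,X_N)$ be a uniformly distributed ordering of a population $\mathscr X$, and write $X_j'=X_{n+j}$. A *statistic* is a real function of the set $\{X_1,\dots,X_n\}$. We assume $n_*\ge3$ and write $\|V\|^2=\mathbf EV^2$. Every statistic has the decomposition
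$$V=\mathbf EV+U_1(V)+\cdots+U_{n_*}(V);\tag{2.1}$$
see Zhao and Chen (1990) and BG. The maps $V\mapsto U_j(V)$ are mutually orthogonal projections. The component $U_j(V)$ is the sum, over the $j$-subsets of the sample, of a symmetric kernel whose conditional mean given $j-1$ arguments is zero.

Let $T$ have components $U_j$ and kernels $g_j$, and be normalized by $\mathbf ET=0$ and $\mathbf{Var}\,U_1=1$. Write
$$T=S+R,\qquad S=U_1+U_2.$$
Any centered statistic $R$ with $U_1(R)=U_2(R)=0$ will be called a *remainder*. Put $p=n/N$, $q=1-p$, $\tau^2=Npq$ and $\sigma^2=\mathbf Eg_1^2(X_1)$. The one-term expansion and its error are
$$G(x)=\Phi(x)-\frac{(q-p)\alpha+3\kappa}{6\tau}\Phi^{(3)}(x),\qquad \Delta(T)=\sup_x\bigl|\mathbf P\{T\le x\|T\|\}-G(x)\bigr|,\tag{2.2}$$
where $\alpha=\sigma^{-3}\mathbf Eg_1^3(X_1)$ and $\kappa=\sigma^{-3}\tau^2\mathbf Eg_2(X_1,X_2)g_1(X_1)g_1(X_2)$. Thus $G$ depends on $S$ only. Introduce
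$$\beta_s=\mathbf E|n_*^{1/2}g_1(X_1)|^s,\qquad \gamma_s=\mathbf E|n_*^{3/2}g_2(X_1,X_2)|^s,\qquad \varphi(t)=\mathbf Ee^{itg_1(X_1)/\sigma}.$$

We use the two sets of conditions on $S$ from BG. The first is a Cramér type condition, stated here with explicit constants $B\ge1$ and $0<\rho<1$:
$$\beta_4\le B,\qquad\gamma_4\le B,\qquad|\varphi(t)|\le1-\rho\min\{1,t^2\}\quad\text{for }|t|\le\tau.\tag{2.3}$$
The second is a nonlattice condition for a sequence of statistics with $n_*\to\infty$. For some $\delta>0$ and all $0<a<b$,
$$\beta_{3+\delta}+\gamma_{2+\delta}=O(1),\qquad\limsup\ \sup_{a\le|t|\le b}|\varphi(t)|<1.\tag{2.4}$$
Unless stated otherwise, $c$ and $C$ denote positive constants depending only on the assumed moment bounds and, under (2.3), on $\rho$.

We need Theorem 2 of BG only for $R=0$. In this case it states that
$$\Delta(S)\le Cn_*^{-1}\ \text{ under (2.3)},\qquad\Delta(S)=o(n_*^{-1/2})\ \text{ under (2.4)}.\tag{2.5}$$
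BG formulate the first bound for sequences. It is uniform under (2.3), since otherwise one could select a sequence with $n_*\Delta(S)\to\infty$.

If $\beta_3$ and $\gamma_2$ are bounded, then so are $\alpha$ and $\kappa$, and formula (2.6) of BG gives $1\le\|S\|^2\le1+C/n_*$. Hence
$$\mathbf P\{|S-x|\le\varepsilon\}\le2\Delta(S)+C\varepsilon.\tag{2.6}$$

For $1\le d\le n_*$, let $V^{[d]}$ be the value of $V$ after $X_1,\dots,X_d$ have been replaced by $X_1',\dots,X_d'$. A *modulus* is a nondecreasing function $\omega:[1,n_*]\to[0,\infty)$ such that $\omega(u)/\sqrt u$ is nonincreasing. Equivalently,
$$\omega(v)\min\{1,\sqrt{u/v}\}\le\omega(u)\quad\text{for all }u,v.\tag{2.7}$$
We say that $V$ *admits* $\omega$ if $\|V-V^{[d]}\|\le\omega(d)$ for $d=1,\dots,n_*$. Define
$$\Lambda(\omega)=\min_{1\le m\le n_*}\Bigl\{\omega(m)^{2/3}+\int_m^{n_*}\Bigl(\frac{n_*}u\Bigr)^{1/4}\omega(u)\,\frac{du}u\Bigr\}.\tag{2.8}$$

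THEOREM 1. *Let $S$ satisfy* (2.3), *and let $\omega$ be a modulus with $\omega(n_*)\le1$. Then*
$$c\Lambda(\omega)-Cn_*^{-1}\le\sup_R\Delta(S+R)\le C\Lambda(\omega)+Cn_*^{-1},\tag{2.9}$$
*where the supremum is over all remainders admitting $\omega$. The upper bound holds without the restriction $\omega(n_*)\le1$.*

The choice $m=n_*$ in (2.8) corresponds to discarding $R$ by Chebyshev's inequality. The choice $m=1$, together with $\omega(u)\le\sqrt u\,\omega(1)$ and $x^{2/3}y^{1/3}\le x+y$, gives the second of the inequalities
$$\omega(1)^{2/3}\le\Lambda(\omega)\le5n_*^{1/2}\omega(1)+n_*^{-1}.\tag{2.10}$$
Let $I(\omega)$ be the integral in (2.8) with $m=1$. We have $\omega(1)\le Cn_*^{-1/4}I(\omega)$, and the integral over $[1,m]$ is at most $4n_*^{1/4}\omega(m)$. Therefore
$$\Lambda\le I+Cn_*^{-1/6}I^{2/3},\qquad I\le\Lambda+4n_*^{1/4}\Lambda^{3/2}.\tag{2.11}$$
Theorem 1 thus yields an exact criterion for each of the two rates in BG. Under its assumptions, the supremum in (2.9) is $O(n_*^{-1})$ if and only if $\omega(1)=O(n_*^{-3/2})$. It is $o(n_*^{-1/2})$ if and only if $I(\omega)=o(n_*^{-1/2})$.

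We make three preparations for the proofs. First, a statistic is also a function of the complement of the sample. By Proposition 1 of BG, passing to the complement preserves $U_j$ and multiplies $g_j$ by $(-1)^j$. It leaves $G$, the norms of differences and all our conditions unchanged. *In all proofs we therefore assume $n=n_*\le N/2$.* Then $1\le n\sigma^2\le2$ and $n/2\le\tau^2\le n$.

Second, we discretize (2.8). For $0\le l\le L=\lfloor\log_4n\rfloor$ put
$$u_l=4^{-l}n,\qquad\omega_l=\omega(u_l),\qquad b_l=2^{l/2}\omega_l.$$
A modulus changes by a factor of at most 2 when its argument changes by a factor of at most 4. Hence, with absolute constants,
$$\Lambda(\omega)\asymp\Lambda_0(\omega):=\min_{0\le k\le L}\Bigl\{\omega_k^{2/3}+\sum_{l<k}b_l\Bigr\}.\tag{2.12}$$

Third, we relate moduli to the decomposition (2.1). Lemma 2 of BG, applied to first differences and polarized, gives
$$\mathbf E(V-V^{[1]})(W-W^{[1]})=2\sum_{j\ge1}\lambda_j\mathbf EU_j(V)U_j(W),\qquad\lambda_j=\frac{j(N+1-j)}{n(N-n)}.\tag{2.13}$$
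Here $j/n\le\lambda_j\le2j/n$.

We also have $\|V-V^{[d]}\|^2\le d\|V-V^{[1]}\|^2$, which is the cube inequality of Enflo (1969). To see this, condition on $X_{d+1},\dots,X_n$ and on the unordered pairs $\{X_i,X_i'\}$, $i\le d$. Then $V$ is a function of $d$ independent signs. In terms of its Walsh coefficients $v_A$, changing all signs gives the mean square $4\sum_{|A|\text{ odd}}v_A^2$. The mean squares of the $d$ single changes add up to $4\sum_A|A|v_A^2$.

Apply this inequality and (2.13) to the components with $j\le n/d$, and the triangle inequality to the rest. We find that every $V$ admits the modulus
$$\omega_V(u)=\Bigl(8\sum_{j\ge1}\min\{1,ju/n\}\,\|U_j(V)\|^2\Bigr)^{1/2}.\tag{2.14}$$
For fixed $u$ this is a seminorm in $V$. It does not increase when components of $V$ are deleted.

PROPOSITION 1. *Let $S$ satisfy* (2.3). *For every centered statistic $V$ admitting a modulus $\omega$,*
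$$\sup_x\mathbf P\{|S-x|\le|V|\}\le C\Lambda(\omega)+Cn_*^{-1}.$$

This proposition is proved in the Appendix.

PROOF OF THE UPPER BOUND IN THEOREM 1. The events $\{S+R\le x\}$ and $\{S\le x\}$ can differ only if $|S-x|\le|R|$. Further, $\|T\|^2=\|S\|^2+\|R\|^2$, and both $G(x)$ and $xG'(x)$ are bounded. Changing the normalization from $\|S\|$ to $\|T\|$ therefore costs at most $C\min\{1,\|R\|^2\}$. By (A.2) below with $d=n$, we have $\|R\|\le\omega_0$. Since $\min\{1,\omega_0^2\}\le\Lambda_0(\omega)$,
$$\Delta(S+R)\le\Delta(S)+\sup_x\mathbf P\{|S-x|\le|R|\}+C\Lambda(\omega).\tag{2.15}$$
Now use (2.5) and Proposition 1. $\square$

**3. Extremal statistics.** Throughout this section $S$ is an arbitrary statistic satisfying (2.3). A simple example is the standardized sum of a sample from $\{1,\dots,N\}$, for which $B$ and $\rho$ can be taken absolute.

We shall move the probability of the event $\{0<S\le\varepsilon\}$ to the left of the origin. The building blocks are
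$$\chi_h=\chi(S/h),\qquad\chi(x)=\min\{1,(2-|x|)_+\}.$$

LEMMA 1. *For $1/n\le h\le1$ we have*
$$\|\chi_h\|^2\le Ch,\qquad\sum_jj\|U_j(\chi_h)\|^2\le C/h.$$
*Consequently, $\omega_{\chi_h}(u)\le Ch^{1/2}\min\{1,\sqrt{u/(nh^2)}\}$.*

PROOF. The first bound follows from (2.5) and (2.6). Let $\Psi(x)$ be the point of $[-2h,2h]$ nearest to $x$. Then
$$(\chi(x/h)-\chi(y/h))^2\le h^{-2}(x-y)(\Psi(x)-\Psi(y)).$$
By (2.13),
$$\|\chi_h-\chi_h^{[1]}\|^2\le2h^{-2}\,\mathbf E\Psi(S)(\lambda_1U_1+\lambda_2U_2)\le C/(nh).$$
Another application of (2.13) gives the second bound. $\square$

The statistic $\chi_h$ is not a remainder, so some of its components have to be removed. The next lemma controls the effect of doing so.

LEMMA 2. *Let $0<\varepsilon\le1$. Let $Z\ge0$ be a statistic with $Z\ge\varepsilon$ on $\{|S|\le\varepsilon\}$. If $R$ is a remainder and $Y=Z+R$, then*
$$\Delta(S+R)\ge c\varepsilon-C\bigl(n^{-1}+|\mathbf EY|+\Lambda(\omega_Y)\bigr).$$

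PROOF. We may assume that $n$ is large. Considering $S<-\varepsilon$ and $|S|\le\varepsilon$ separately, we see that $S-Z\le(S-\varepsilon)/2$ on $\{S\le\varepsilon\}$. Since $S+R=S-Z+Y$,
$$\mathbf P\{S+R\le0\}\ge\mathbf P\{S\le\varepsilon\}-\mathbf P\{|S-\varepsilon|\le2|Y|\}.$$
For large $n$ we have $G'\ge c$ on $[0,1]$. By (2.5), the first term on the right is at least $G(0)+c\varepsilon-C/n$. The subtracted probability is at most
$$\mathbf P\{|S-\varepsilon|\le4|\mathbf EY|\}+\mathbf P\{|S-\varepsilon|\le4|Y-\mathbf EY|\}.$$
Apply (2.6) and Proposition 1, and note that $\Lambda(4\omega)\le4\Lambda(\omega)$. $\square$

In view of (2.14), the following result contains the lower bound of Theorem 1.

PROPOSITION 2. *Assume* (2.3). *For every modulus with $\omega(n)\le1$ there is a remainder $R$ such that $\omega_R\le\omega$ and $\Delta(S+R)\ge c\Lambda(\omega)-C/n$.*

PROOF. Let $l_0\ge7$ be an integer, to be chosen at the end in terms of $B$ and $\rho$. Until then the constants do not depend on $l_0$. Put $\varepsilon=2^{-l_0}\Lambda_0(\omega)$, so that $\varepsilon\le2^{-l_0}$. We may assume $L\ge l_0$ and $\varepsilon\ge1/n$, since otherwise $R=0$ will do. We construct a statistic $Z\ge0$ such that
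$$Z=\varepsilon\ \text{ on }\{|S|\le\varepsilon\},\qquad\|Z\|\le C2^{-l_0/2}\varepsilon,\qquad\omega_Z\le C_1\omega,\tag{3.1}$$
where $C_1\ge1$. Let $k$ be the largest integer not exceeding $L$ with $2^{-k}\ge\varepsilon$. Then $k\ge l_0$.

*Case* 1: $\omega_k^{2/3}\ge\varepsilon$. Take $Z=\varepsilon\chi_\varepsilon$. By Lemma 1, $\|Z\|\le C\varepsilon^{3/2}$ and
$$\omega_Z(u)\le C\omega_k\min\{1,\sqrt{u/(n\varepsilon^2)}\}\le2C\omega_k\min\{1,\sqrt{u/u_k}\}.$$
The last step uses $u_k<4n\varepsilon^2$ if $k<L$, and $u_k<4\le4u$ if $k=L$. Now (3.1) follows from (2.7).

*Case* 2: $\omega_k^{2/3}<\varepsilon$. By (2.12), $\sum_{l<k}b_l\ge\Lambda_0/2$. Since $b_l\le\sqrt2\,b_{l+1}$, we have $\sum_{l<l_0}b_l\le4\cdot2^{l_0/2}b_{l_0}$. Hence
$$\sum_{l=l_0}^kb_l\ge2^{-l_0/2}\Lambda_0/10\ge\varepsilon.$$

Using all these scales could violate the bound on $\omega_Z$. We thin them out by a device familiar from interpolation theory [cf. Janson (1981)]. Let $J$ consist of those $l\in[l_0,k]$ for which
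$$b_i\le2^{|i-l|/4}b_l\quad\text{for all }i\in[l_0,k].$$
Given $i\in[l_0,k]$, choose $l\in[l_0,k]$ maximizing $2^{-|i-l|/4}b_l$. Then $b_i\le2^{-|i-l|/4}b_l$, and the triangle inequality shows that $l\in J$. As $\sum_{j\in\mathbb Z}2^{-|j|/4}<12$, it follows that $b:=\sum_{l\in J}b_l\ge\varepsilon/12$. Put
$$Z=\frac\varepsilon b\sum_{l\in J}b_l\,\chi_{2^{-l}}.$$
The first two properties in (3.1) follow from $\varepsilon\le2^{-l}\le2^{-l_0}$ and Lemma 1. The same lemma gives
$$\omega_Z(u)\le C\sum_{l\in J}\omega_l\min\{1,\sqrt{u/u_l}\}.\tag{3.2}$$
For $l<l'$ in $J$, the definition of $J$ implies
$$\omega_{l'}\le2^{-(l'-l)/4}\omega_l,\qquad\omega_lu_l^{-1/2}\le2^{-(l'-l)/4}\omega_{l'}u_{l'}^{-1/2}.$$
Split the sum in (3.2) according to whether $u_l\le u$ or $u_l>u$. Each part is at most a constant times its largest term, and every term is at most $\omega(u)$ by (2.7). This proves (3.1).

In both cases let $Z'=Z/C_1$ and define
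$$Y=\mathbf EZ'+U_1(Z')+U_2(Z'),\qquad R=Y-Z'.$$
Then $R$ is a remainder and $\omega_R\le\omega_{Z'}\le\omega$. By (2.14), $\sqrt n\,\omega_Y(1)\le4\|Z'\|$. Hence (2.10) gives
$$|\mathbf EY|+\Lambda(\omega_Y)\le21\|Z'\|+1/n.$$
Lemma 2, applied to $Z'$ and $\varepsilon/C_1$, yields
$$\Delta(S+R)\ge(c-C2^{-l_0/2})\,\varepsilon/C_1-C/n.$$
It remains to fix $l_0$ so large that $C2^{-l_0/2}\le c/2$. $\square$

To test conditions on differences of higher order we also need examples of bounded degree.

PROPOSITION 3. *Assume* (2.3) *and fix $k\ge3$. There is an integer $K$ such that, for every $0<\eta\le1$, some remainder $R=U_k(R)+\cdots+U_K(R)$ satisfies*
$$\|R\|\le\eta,\qquad\Delta(S+R)\ge c\eta-C/n.$$
*Here $K$, $c$ and $C$ depend only on $k$, $B$ and $\rho$.*

PROOF. Let $0<h\le1/k$ be a constant chosen below, and put $K=\lceil h^{-4}\rceil$ and $\varepsilon=h\eta$. If $n<K$, take $R=0$. Otherwise let
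$$Z=\varepsilon\chi_h,\qquad R=-\sum_{j=k}^KU_j(Z),\qquad Y=Z+R.$$
Clearly $\|R\|\le\eta$. The statistic $Y$ consists of the components of $Z$ of degree less than $k$ or greater than $K$. By Lemma 1, $|\mathbf EY|\le C\varepsilon\sqrt h$ and
$$\omega_Y(u)\le C\varepsilon\bigl(\sqrt{khu/n}+h^{-1/2}\min\{u/n,1/K\}^{1/2}\bigr),$$
with $C$ independent of $h$ and $k$. Therefore
$$I(\omega_Y)\le C\varepsilon\bigl(\sqrt{kh}+h^{-1/2}K^{-1/4}\bigr)\le C\varepsilon\sqrt{kh},$$
$$\omega_Y(1)^{2/3}\le C\bigl(\varepsilon^2/(hn)\bigr)^{1/3}\le C\varepsilon\sqrt h+C/(h^2n).$$
The sum of these two quantities bounds $\Lambda(\omega_Y)$. Lemma 2 gives $\Delta(S+R)\ge(c-C\sqrt{kh})\varepsilon-C/(h^2n)$. Choose $h$ so that $C\sqrt{kh}\le c/2$. $\square$

**4. Applications.**

*Variance components.* For $r\ge0$ and $0<\eta\le1/2$ define
$$e_r(\eta)=\Bigl(\frac{\eta^2}{n_*^{\,r}}\Bigr)^{1/3}+\begin{cases}\eta^{2/(3-2r)},&0\le r<1/2,\\ \eta\sqrt{\log(1/\eta)},&r=1/2,\\ \eta,&r>1/2.\end{cases}$$

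THEOREM 2. *Let $S$ satisfy* (2.3), *and let $r\ge0$ and $0<\eta\le1/2$. Then*
$$c\,e_r(\eta)-Cn_*^{-1}\le\sup_R\Delta(S+R)\le C\,e_r(\eta)+Cn_*^{-1},$$
*where the supremum is over all remainders with $\sum_{j\ge3}j^r\,\mathbf{Var}\,U_j(R)\le\eta^2$. The constants depend only on $r$, $B$ and $\rho$.*

Take $\eta$ of order $n_*^{-a}$, where $0<a\le1$. We see that, under (2.3), the condition $\sum_{j\ge3}j^r\mathbf{Var}\,U_j=O(n_*^{-2a})$ guarantees $\Delta=O(n_*^{-a})$ exactly when $r>1/2$ and $r\ge a$. The case $r=0$ shows that the condition $\mathbf ER^2=o(n_*^{-3/2})$, which underlies part (i) of the theorem of BG, is optimal among conditions on $\mathbf ER^2$ alone.

PROOF. We may assume $n\ge4$. For $r=0$ the upper bound follows from $\Lambda(\omega_R)\le\omega_R(n)^{2/3}$. The lower bound follows from Proposition 2 with $\omega\equiv\eta$.

For $r>1/2$, Proposition 3 with $k=3$ and with $K^{-r/2}\eta$ in place of $\eta$ gives the lower bound $c\eta-C/n$. If $r\ge1$, then $\sqrt n\,\omega_R(1)\le3\eta$ and $e_r(\eta)\le2\eta+1/n$. Theorem 1 and (2.10) complete the proof in this case.

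Now let $0<r<1$. For $1\le j\le n$ we have $\sum_{l=0}^L4^{rl}\min\{1,j4^{-l}\}\asymp j^r$. Consequently, for every statistic $V$,
$$\sum_{l=0}^L4^{rl}\omega_V^2(u_l)\asymp\sum_{j\ge1}j^r\|U_j(V)\|^2.\tag{4.1}$$
If the right side is at most $\eta^2$, then (2.12) and the Cauchy–Schwarz inequality give, for $0\le k\le L$,
$$\Lambda(\omega_V)\le C(\eta2^{-rk})^{2/3}+C\eta\Bigl(\sum_{l<k}2^{(1-2r)l}\Bigr)^{1/2}.\tag{4.2}$$
For $r>1/2$ take $k=L$. For $r\le1/2$ put $\varepsilon=\eta^{2/(3-2r)}$ and take $k=k_0$, the largest integer not exceeding $L$ with $2^{-k_0}\ge\varepsilon$. Either $k_0=L$ or $2^{-k_0}<2\varepsilon$. Since $\eta=\varepsilon^{3/2-r}$, in each case the right side of (4.2) is at most $Ce_r(\eta)$. This proves the upper bound.

For the lower bound, consider any modulus with $\sum_l4^{rl}\omega_l^2\le C\eta^2$. By (4.1) and Proposition 2, applied to a small constant multiple of $\omega$, the supremum is at least $c\Lambda_0(\omega)-C/n$.

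One such modulus is $\omega(u)=\eta2^{-rk}\min\{1,\sqrt{u/u_k}\}$. It satisfies
$$\Lambda_0(\omega)\ge\min\{(\eta2^{-rk})^{2/3},\ \eta2^{(1/2-r)k}\},$$
and the second entry can be omitted when $k=L$. The choice $k=L$ gives the first term of $e_r(\eta)$. The choice $k=k_0$ gives its second term for $r<1/2$.

Only the logarithmic term for $r=1/2$ remains. If $\eta<1/n$, it is dominated by the first term. Otherwise $k=k_0$ satisfies $k\ge1$, $k\ge c\log(1/\eta)$ and $\eta\le2^{-k}$. Take
$$\omega(u)=\eta k^{-1/2}(u/n)^{1/4}\min\{1,(u/u_k)^{1/4}\}.$$
Then $\sum_l2^l\omega_l^2\le3\eta^2$, and $b_l=\eta k^{-1/2}$ for $l\le k$. For $i\ge k/2$ we have $\sum_{l<i}b_l\ge\eta\sqrt k/2$. For $i<k/2$ we have
$$\omega_i^{2/3}\ge(\eta k^{-1/2}2^{-k/4})^{2/3}\ge\eta\,2^{k/6}k^{-1/3}\ge c\eta\sqrt k.$$
Hence $\Lambda_0(\omega)\ge c\eta\sqrt k$. $\square$

*Statistics without Cramér's condition.* Errors of order $n_*^{-1/2}$ and $o(n_*^{-1/2})$ require less of the leading components.

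THEOREM 3. (i) *Assume* (2.4). *If the remainders admit moduli with $I(\omega)=o(n_*^{-1/2})$, then $\Delta(T)=o(n_*^{-1/2})$.*

(ii) *Assume only that $\beta_3\le B$. If $T-U_1$ admits $\omega$, then*
$$\sup_x\bigl|\mathbf P\{T\le x\|T\|\}-\Phi(x)\bigr|\le Cn_*^{-1/2}+C\Lambda(\omega).$$
*In particular, for every $r>1/2$,*
$$\sup_x\bigl|\mathbf P\{T\le x\|T\|\}-\Phi(x)\bigr|\le C(B,r)\Bigl(n_*^{-1}+\sum_{j\ge2}j^r\,\mathbf{Var}\,U_j\Bigr)^{1/2}.\tag{4.3}$$

The proof is deferred to the Appendix. By Theorem 1 and (2.11), the condition on $\omega$ in (i) cannot be weakened, even under (2.3). Inequality (4.3) is false for $r=1/2$. Indeed, Theorem 2 with $U_2=0$ and $\eta=n_*^{-1/2}$ provides, for large $n_*$, statistics with $\sum_{j\ge2}j^{1/2}\mathbf{Var}\,U_j\le n_*^{-1}$ whose distance from $\Phi$ is at least $c(n_*^{-1}\log n_*)^{1/2}$.

Since its constant does not involve $N$, (4.3) also holds for i.i.d. observations, with $n_*=n$. For a finite sample space, fix $n$ and let $N\to\infty$ through populations whose frequencies converge to the given law. The kernels converge to the i.i.d. kernels by formula (2.3) of BG. For a general sample space, approximate $T$ in $L^2$ by conditioning each observation on a finite partition.

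*Moments of differences.* Let $D^iV$ be $V$ minus its value after $X_i$ and $X_i'$ are interchanged. The quantities used in BG are
$$\delta_k=\mathbf E(n_*^{k-1}D^1\cdots D^kT)^2,\qquad\zeta_2=\mathbf E\bigl(n_*^{5/2}g_3(X_1,X_2,X_3)\bigr)^2.$$
The conditions $\delta_3=o(n_*^{-1/2})$ and $\delta_4=O(n_*^{-1})$ of their Theorem 2 can be relaxed by the factors $n_*^{1/2}$ and $n_*$, respectively, and by no more.

COROLLARY. *Let $n_*\to\infty$.*

(i) *Under* (2.4), *the condition $\delta_3=o(1)$ implies $\Delta=o(n_*^{-1/2})$.*

(ii) *Under* (2.3), *either of the conditions $\delta_3=O(n_*^{-1})$ and $\zeta_2+\delta_4=O(1)$ implies $\Delta=O(n_*^{-1})$.*

(iii) *Consider any sequence $S$ satisfying* (2.3). *There are remainders with $\delta_3=O(1)$ and $\liminf n_*^{1/2}\Delta>0$. For every sequence $M\to\infty$ there are remainders with $\zeta_2=0$, $\delta_3=O(M/n_*)$, $\delta_4=O(M)$ and $n_*\Delta\to\infty$.*

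PROOF. Write $[x]_k=x(x-1)\cdots(x-k+1)$. By Lemma 2 of BG, for fixed $k$ and $n\ge2k$,
$$\delta_k=2^kn^{2k-2}\sum_{j\ge k}\frac{[j]_k[N-j+1]_k}{[n]_k[N-n]_k}\mathbf{Var}\,U_j\asymp n^{k-2}\sum_{j\ge k}j^k\,\mathbf{Var}\,U_j.$$
Their formula (2.6) also gives $\mathbf{Var}\,U_3\le\zeta_2n^{-2}$. Thus $\sqrt n\,\omega_R(1)$ is $o(n^{-1/2})$ in (i) and $O(n^{-1})$ in (ii). These parts now follow from (2.10), (2.11) and Theorems 3 and 1. For (iii) apply Proposition 3 with $k=4$, first with $\eta=n^{-1/2}$ and then with $\eta=\min\{1,\sqrt M/n\}$. $\square$

## APPENDIX

Recall that $n\le N/2$. For $0\le d\le n$, let $\mathscr F_d$ be generated by $X_{d+1},\dots,X_n$, and put $\mathscr X_d=\mathscr X\setminus\{X_{d+1},\dots,X_n\}$. This set has at least $N/2$ elements. Given $\mathscr F_d$, the units $X_1,\dots,X_d,X_1',\dots,X_{N-n}'$ form a uniform ordering of it. Let $\varphi_d(t)$ be the average of $e^{itg_1/\sigma}$ over $\mathscr X_d$.

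By Theorem 4 of Hoeffding (1963), the mean of a convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement. We use two standard consequences. If $\Sigma$ is the sum of a function $f$ over a simple random sample of size at most $n$, drawn from a population on which $f$ has mean zero, then the first inequality below holds for $s=2,4$. The second holds because $\mathscr X_0$ is a simple random sample of size at least $n$:
$$\mathbf E|\Sigma|^s\le3n^{s/2}\operatorname{ave}|f|^s,\qquad\mathbf P\{|\varphi_0(t)-\varphi(t)|>y\}\le4e^{-ny^2/4}.\tag{A.1}$$

If $V$ admits $\omega$, then
$$\|V-\mathbf E(V|\mathscr F_d)\|\le\omega(d),\qquad1\le d\le n.\tag{A.2}$$
Indeed, redraw the first $d$ units from $\mathscr X_d$, conditionally independently, and let $V'$ be the new value. The square of the left side equals $\frac12\mathbf E(V-V')^2$. The two samples differ in at most $d$ units, and their joint law is invariant under permutations of $\mathscr X$. Given that they differ in $j\ge1$ units, $(V,V')$ is therefore distributed as $(V,V^{[j]})$. This proves (A.2).

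The following lemma is the source of the functional $\Lambda$.

LEMMA 3. *Let $V$ be a centered statistic admitting $\omega$, and write $\Lambda=\Lambda(\omega)$. Suppose that an event $A$ satisfies, for some $K\ge1$ and $\varepsilon>0$,*
$$\mathbf P(A|\mathscr F_d)\le K\bigl(\varepsilon\sqrt{n/d}+d^{-2}\bigr),\qquad1\le d\le n.\tag{A.3}$$
*Then $\mathbf EV^2\mathbb I_A\le CK(\varepsilon\Lambda^2+\Lambda^3)$, where $C$ is absolute.*

PROOF. Put $d_l=\lfloor u_l\rfloor\ge u_l/2$ and $M_l=\mathbf E(V|\mathscr F_{d_l})$. Since $M_0=0$, for $0\le k\le L$ we have
$$V=\sum_{l<k}(M_{l+1}-M_l)+(V-M_k).$$
By (A.2), $\|M_{l+1}-M_l\|\le\|V-M_l\|\le\omega_l$. The increment $M_{l+1}-M_l$ is $\mathscr F_{d_{l+1}}$-measurable, so (A.3) gives
$$\|(M_{l+1}-M_l)\mathbb I_A\|\le C\sqrt K\bigl(\sqrt\varepsilon\,b_l+\omega_l/u_l\bigr).$$
For $l<k$ we have $\omega_l\le2^{k-l}\omega_k$ and $u_l\ge4^{k-l}$. Thus $\sum_{l<k}\omega_l/u_l\le\omega_k$, and
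$$\|V\mathbb I_A\|\le C\sqrt K\Bigl(\sqrt\varepsilon\sum_{l<k}b_l+\omega_k\Bigr).$$
Choose the $k$ which attains the minimum in (2.12). $\square$

We next verify (A.3) for events on which $S$ is close to a given point. At the scale $n^{-1/2}$ we use the monotone test function of Stein's concentration argument [see Ho and Chen (1978), Chen and Shao (2007)].

LEMMA 4. *Let $\beta_3\le B$ and $\gamma_s\le B$, where $s=2$ or $s=4$. There is an event $\mathcal E$ with $\mathbf P(\mathcal E)\le Cn^{-s/2}$ such that, for all $x$, all $\varepsilon>0$ and $1\le d\le n$,*
$$\mathbf P\{|S-x|\le\varepsilon\,|\,\mathscr F_d\}\le C(1+\varepsilon\sqrt n)\bigl(d^{-1/2}+\mathbf P(\mathcal E|\mathscr F_d)\bigr).$$

PROOF. Put $t_0=1/B\le1$ and $h=\sigma/6$, and define
$$\mathcal E_1=\{|\varphi_0(t_0)|>1-t_0^2/6\},\qquad\mathcal E=\mathcal E_1\cup\{|D^1U_2|>h\}.$$
Taylor's formula gives $|\varphi(t_0)|\le1-t_0^2/3$, so $\mathbf P(\mathcal E_1)\le4e^{-cn}$ by (A.1). The variable $D^1U_2$ is the difference of two variables distributed as $\sum_{j=2}^ng_2(X_1,X_j)$. Applying (A.1) conditionally on $X_1$, we obtain $\mathbf E|D^1U_2|^s\le Cn^{-s}$. Hence $\mathbf P(\mathcal E)\le Cn^{-s/2}$.

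For real $y$, let $\pi(y)$ be the proportion of units of $\mathscr X_0$ with $|g_1-y|>2h$. Averaging $\cos(t_0(g_1-y)/\sigma)$ over $\mathscr X_0$ gives
$$|\varphi_0(t_0)|\ge1-t_0^2/18-2\pi(y).$$
Outside $\mathcal E_1$ we thus have $\pi(y)\ge t_0^2/18$ for all $y$.

Let $\xi_i$ be the sign of $g_1(X_i)-g_1(X_i')$ if this difference exceeds $2h$ in absolute value, and let $\xi_i=0$ otherwise. By the preceding paragraph, $\mathbf E(|\xi_i|\,|\,\mathscr F_0)\ge t_0^2/18$ outside $\mathcal E_1$. Let $\Psi$ equal 0 to the left of $x-2h$, equal 1 to the right of $x+2h$, and be linear in between. If $\xi_i\ne0$ and $|D^iU_2|\le h$, then $\xi_iD^iS>h$. Consequently,
$$\xi_i\bigl(\Psi(S)-\Psi(S-D^iS)\bigr)\ge\tfrac14|\xi_i|\,\mathbb I_{\{|S-x|\le h\}}-2\,\mathbb I_{\{|D^iU_2|>h\}}.\tag{A.4}$$

For $i\le d$, interchanging $X_i$ and $X_i'$ preserves the conditional law given $\mathscr F_d$. It reverses $\xi_i$ and leaves the other $\xi_j$ unchanged. Hence $\xi_1,\dots,\xi_d$ are conditionally orthogonal, and the sum over $i\le d$ of the left sides of (A.4) has conditional mean
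$$2\,\mathbf E\Bigl(\Psi(S)\sum_{i\le d}\xi_i\Bigm|\mathscr F_d\Bigr)\le2\sqrt d.$$
Using symmetry in $i\le d$ on the right side of (A.4), we obtain
$$\frac{t_0^2d}{72}\,\mathbf P\bigl(\{|S-x|\le h\}\setminus\mathcal E_1\,|\,\mathscr F_d\bigr)\le2\sqrt d+2d\,\mathbf P(\mathcal E|\mathscr F_d).$$
This proves the lemma for $\varepsilon=h$. The general case follows by covering the interval with intervals of length $2h$. $\square$

To reach the scale $n^{-1}$, assume (2.3) and let $n$ exceed a sufficiently large constant. We make $S$ conditionally linear in a small block of observations and let the frequency range depend on the other observations, in the spirit of Bentkus, Götze and van Zwet (1997). Put $\nu=\lceil n^{1/16}\rceil$, set $g_2(y,y)=0$, and define
$$Q=\sum_{1\le i<j\le\nu}g_2(X_i,X_j),\qquad\tilde S=S-Q,$$
$$f(y)=\sum_{j=\nu+1}^ng_2(y,X_j),\qquad\Theta=\frac1N\sum_{y\in\mathscr X}|f(y)|.$$
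By the Minkowski and Markov inequalities, $\mathbf P\{|Q|>1/n\}\le B\nu^8n^{-2}\le Cn^{-3/2}$.

Take $\mathcal E$ from Lemma 4 with $s=4$, and put
$$\mathcal E'=\mathcal E\cup\{|Q|>1/n\},\qquad\mathcal H_d=\{\mathbf P(\mathcal E'|\mathscr F_d)\le n^{-1/2}\},\qquad\mathcal H=\bigcap_{d=1}^n\mathcal H_d.$$
Doob's maximal inequality gives $\mathbf P(\mathcal H^c)\le\sqrt n\,\mathbf P(\mathcal E')\le C/n$. [Jing, Liu, Wang and Zhou (2026) make a similar use of this inequality.] By Lemma 4,
$$\sup_y\mathbf P\{|\tilde S-y|\le\sigma\,|\,\mathscr F_d\}\le Cd^{-1/2}\quad\text{on }\mathcal H_d.\tag{A.5}$$

Finally, let $\mathcal C$ be the event that $|\varphi_0(t)|\le1-\rho/2$ for all $1\le|t|\le\tau$. Since $|\varphi_0'|\le2$, we can apply (A.1) on a grid of mesh $\rho/8$. This gives $\mathbf P(\mathcal C^c)\le C\sqrt n\,e^{-cn}\le C/n$.

LEMMA 5. *For all $x$, all $\varepsilon\ge1/n$ and $1\le d\le n$, we have on $\mathcal H_d$*
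$$\mathbf P\bigl(\{|\tilde S-x|\le\varepsilon,\ \Theta\le\varepsilon\}\cap\mathcal C\,|\,\mathscr F_d\bigr)\le C\bigl(\varepsilon\sqrt{n/d}+d^{-2}\bigr).\tag{A.6}$$
*Moreover,*
$$\mathbf P\{|\tilde S-x|\le\Theta\}\le C/n.\tag{A.7}$$

PROOF. Let us prove (A.6). Put $\mu=\min\{d,\nu\}$, so that $\mathscr F_d\subset\mathscr F_\mu$. The event
$$\Gamma=\{\Theta\le\varepsilon\}\cap\{|\varphi_\mu(t)|\le1-\rho/4\text{ for }1\le|t|\le\tau\}$$
belongs to $\mathscr F_\mu$. It contains $\{\Theta\le\varepsilon\}\cap\mathcal C$, because $\mathscr X_0$ makes up at least half of $\mathscr X_\mu$. Given $\mathscr F_\mu$, the variable $\tilde S$ equals a constant plus $\sum_{j\le\mu}(g_1+f)(X_j)$.

Let $t_1=\rho/(16\varepsilon)$, and suppose that $1/\sigma\le|t|\le t_1$. Then $1\le\sigma|t|\le\tau$. On $\Gamma$, the average of $z=e^{it(g_1+f)}$ over $\mathscr X_\mu$ has absolute value at most
$$1-\rho/4+2|t|\Theta\le1-\rho/8.$$
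As $n$ is large, it remains at most $1-\rho/16$ in absolute value after the removal of any $2\nu$ or fewer units. Averaging over the interchanges of $X_j$ and $X_j'$ gives
$$|\mathbf E(e^{it\tilde S}|\mathscr F_\mu)|\le\mathbf E\Bigl(\prod_{j\le\mu}\frac{|z(X_j)+z(X_j')|}2\Bigm|\mathscr F_\mu\Bigr).$$
Expose the pairs one at a time. If a pair is drawn without replacement from a set on which $z$ has average $\bar z$, the corresponding factor has mean square at most $(1+|\bar z|^2)/2\le1-\rho/32$. Therefore
$$|\mathbf E(e^{it\tilde S}|\mathscr F_\mu)|\le e^{-\rho\mu/64}\le Cd^{-2}\quad\text{on }\Gamma,\qquad1/\sigma\le|t|\le t_1.\tag{A.8}$$

The function $F(y)=(\sin(t_1y/2)/(t_1y/2))^2$ is the characteristic function of a distribution on $[-t_1,t_1]$. It is nonnegative, is at least $1/2$ for $|y|\le\varepsilon$, and has integral $2\pi/t_1\le C\varepsilon$. Thus the left side of (A.6) is at most $2\mathbf E(\mathbb I_\Gamma F(\tilde S-x)|\mathscr F_d)$.

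Fix an even Schwartz function $w$ whose Fourier transform takes values in $[0,1]$ and equals 1 on $[-1,1]$. Put $w_\sigma(y)=w(y/\sigma)/\sigma$. The function $F-F*w_\sigma$ is an integral of the exponentials $e^{ity}$, $1/\sigma\le|t|\le t_1$, against a measure of mass at most one. By (A.8), it contributes at most $Cd^{-2}$. For the other part, the rapid decay of $w$ and (A.5) give, on $\mathcal H_d$,
$$\mathbf E\bigl(|F*w_\sigma|(\tilde S-x)\,|\,\mathscr F_d\bigr)\le C\varepsilon\sup_y\mathbf E\bigl(|w_\sigma(\tilde S-y)|\,|\,\mathscr F_d\bigr)\le C\varepsilon\sigma^{-1}d^{-1/2}.$$
This proves (A.6). Since it holds on each atom of $\mathscr F_d$ contained in $\mathcal H_d$, we may also take $\varepsilon$ to be $\mathscr F_d$-measurable.

Let us prove (A.7). Split $\{\nu+1,\dots,n\}$ into two sets $I_1,I_2$, each of size at most $n/2$. Define $\Theta_i$ as $\Theta$, but with the sum in $f$ restricted to $I_i$. Then $\Theta\le\Theta_1+\Theta_2$. Each function $g_2(y,\cdot)$ has mean zero, so (A.1) gives $\mathbf E\Theta_i\le C/n$.

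Put $\varepsilon_i=1/n+2\Theta_i$. The event in (A.7) is contained in the union of the two events $\{|\tilde S-x|\le\varepsilon_i,\ \Theta\le\varepsilon_i\}$. Both $\tilde S$ and $\Theta$ are symmetric in $X_{\nu+1},\dots,X_n$. When bounding the probability of the $i$th event, we may therefore assume $I_i=\{d+1,\dots,n\}$ with $d\ge n/2$. Then $\varepsilon_i$ is $\mathscr F_d$-measurable, and by (A.6) this probability is at most
$$\mathbf P(\mathcal C^c)+\mathbf P(\mathcal H^c)+C(\mathbf E\varepsilon_i+n^{-2})\le C/n.\qquad\square$$

PROOF OF PROPOSITION 1. We may assume that $n$ is large. Write $\Lambda=\Lambda(\omega)$, and for $i\ge0$ put
$$\varepsilon_i=2^i(\Lambda+2/n),\qquad A_i=\{|\tilde S-x|\le\varepsilon_i,\ \Theta\le\varepsilon_i\}\cap\mathcal C\cap\mathcal H.$$
By (A.6), $A_i$ satisfies (A.3) with $\varepsilon=\varepsilon_i$ and $K=C$. Taking $d=n$, we get $\mathbf P(A_0)\le C\varepsilon_0$. Hence the events
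$$\mathcal C^c,\qquad\mathcal H^c,\qquad\{|Q|>1/n\},\qquad\{|\tilde S-x|\le\Theta\},\qquad A_0$$
have total probability at most $C\varepsilon_0$.

Outside their union there is an $i\ge1$ with $\varepsilon_{i-1}<|\tilde S-x|\le\varepsilon_i$, and $A_i$ occurs. If also $|S-x|\le|V|$, then $|V|\ge\varepsilon_{i-1}-1/n\ge\varepsilon_i/4$. By Chebyshev's inequality and Lemma 3,
$$\sum_{i\ge1}\mathbf P\bigl(A_i\cap\{|V|\ge\varepsilon_i/4\}\bigr)\le CK\sum_{i\ge1}\Bigl(\frac{\Lambda^2}{\varepsilon_i}+\frac{\Lambda^3}{\varepsilon_i^2}\Bigr)\le CK\Lambda.\tag{A.9}$$
The proposition follows. $\square$

PROOF OF THEOREM 3. Suppose that $\beta_3$ and $\gamma_2$ are bounded, and fix $0<\theta\le1$. Take $\mathcal E$ from Lemma 4 with $s=2$. Let $\mathcal H'$ be the event that $\mathbf P(\mathcal E|\mathscr F_d)\le\theta^{-1}n^{-1/2}$ for all $1\le d\le n$. By Doob's inequality, its complement has probability at most $C\theta n^{-1/2}$.

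Put $\varepsilon_i=2^i(\Lambda+\theta n^{-1/2})$, where $\Lambda=\Lambda(\omega)$. By Lemma 4, the events $A_i=\{|S-x|\le\varepsilon_i\}\cap\mathcal H'$ satisfy (A.3) with $\varepsilon=\varepsilon_i$ and $K=C\theta^{-2}$. Bound $\mathbf P\{|S-x|\le\varepsilon_0\}$ by (2.6), and treat the ranges $\varepsilon_{i-1}<|S-x|\le\varepsilon_i$ by (A.9) with $V=R$. In combination with (2.15) this gives
$$\Delta(S+R)\le3\Delta(S)+C\theta n^{-1/2}+C\theta^{-2}\Lambda.\tag{A.10}$$
Part (i) follows from (2.5) and (2.11), on letting first $n\to\infty$ and then $\theta\to0$.

The derivation of (A.10) used only that $R$ is centered, admits $\omega$ and is uncorrelated with $S$. It applies equally with $\Phi$ in place of $G$. For (ii) take $S=U_1$, $R=T-U_1$ and $\theta=1$, and use the finite population Berry–Esseen bound of Höglund (1978),
$$\sup_x|\mathbf P\{U_1\le x\}-\Phi(x)|\le C\tau^{-1}\sigma^{-3}\mathbf E|g_1(X_1)|^3.$$
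This proves the first inequality of (ii).

It suffices to prove (4.3) for $1/2<r<1$. Put $\eta^2=\sum_{j\ge2}j^r\mathbf{Var}\,U_j$. Inequality (4.2) with $k=L$ yields
$$\Lambda(\omega_{T-U_1})\le C(\eta^2n^{-1/2})^{1/3}+C\eta\le C(\eta+n^{-1/2}).\qquad\square$$
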